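# Sign-Based Active-Set Methods for Strongly Convex ℓ₁-Regularized Optimization: Polynomial Complexity at Every Fixed Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Block active-set methods minimize the sum of a smooth function $f$ and an $\ell_1$ term by solving a sequence of subspace problems. They choose each subspace from sign information alone. Such methods can cycle, and the usual discrete safeguard has only an exponential complexity bound. We show that signs suffice for polynomial complexity whenever $f$ is strongly convex with a fixed condition number $\kappa$, however large. A randomized method that confines its corrections to nested index sets finds the exact solution after an expected $n^{O(\kappa)}$ exact subspace minimizations. A deterministic variant needs $n^{O(\kappa\log 2\kappa)}$. For quadratic $f$ and fixed $\kappa$, a block version solves an expected $n^{1+o(1)}$ linear systems. This exponent is optimal: for every $\kappa>1$, any sign-based method that always finds the solution needs at least $n/2$ systems in expectation on some quadratic problem. The upper bounds require no nondegeneracy and do not depend on the starting point or the regularization parameter. Their constants are large, and the results are theoretical.

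## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex with modulus $m>0$, let its gradient be Lipschitz continuous with constant $L$, and let $\mu>0$. Our subject is the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)=f(x)+\mu\|x\|_1. \tag{1.1}$$

Throughout, $\kappa\ge L/m$ is a given bound on the condition number.

The block active-set (BAS) method guesses the sign of every variable, minimizes the resulting smooth function, and revises each guess that the minimizer contradicts. It uses the directions in which optimality conditions fail, but never the size of a failure or the value of $\phi$. We call methods with this property *sign-based*.

Byrd, Chin, Nocedal and Oztoprak [4] derive the BAS method for quadratic $f$ from a semi-smooth Newton iteration, and add a mechanism that withholds some of the proposed changes. This makes cycling rare, but does not exclude it. They set aside a line search because it would sacrifice the discrete nature of the method. To guarantee termination they fall back, as in [10], on a single-index rule of the type introduced by Murty [16]. Murty's rule can take exponentially many steps on positive definite problems [6]. One is left to ask whether a method can remain discrete and still be provably efficient.

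The positive answers known to us need special structure, such as M-matrices and their small perturbations [7, 9], or a Hessian that is close to diagonal [14]. Without such structure, the methods of [5, 10] terminate finitely but come with no polynomial bound. Sign-based methods are also studied as algorithms for finding the sink of a unique sink orientation [19, 20, 23]. The general bounds in [20] are exponential. Randomized recursion gives subexponential bounds for abstract optimization problems [8, 11, 15], and a superpolynomial lower bound for acyclic orientations has recently appeared [24]. Active-set methods with a global linear rate for (1.1), such as [13], obtain it from gradient steps and comparisons of objective values, so they are not sign-based.

This paper makes two contributions. The first is a sign-based method that solves (1.1) exactly in an expected $n^{O(\kappa)}$ iterations (Theorem 3.3), together with a deterministic variant that needs $n^{O(\kappa\log2\kappa)}$ (Theorem 3.4). To our knowledge, these are the first sign-based methods for which both the number of iterations and the work of selecting the active sets are polynomial for every fixed $\kappa$, even when $f$ is quadratic.

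The second contribution determines the optimal exponent for quadratic problems. For fixed $\kappa$, a block version of the method needs an expected $n^{1+o(1)}$ iterations (Theorem 4.3). For every $\kappa>1$, no sign-based method can guarantee fewer than $n/2$ (Theorem 5.1).

**Notation.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean or spectral unless marked otherwise, and $|\cdot|$ denotes the norm in $\mathbb R^2$. Subvectors and submatrices are written $x_S$ and $M_{ST}$. For a random variable $Y$ we set $\|Y\|_{L^2}=(\mathbb E Y^2)^{1/2}$.

## 2 A Framework for Sign-Based Methods

A *sign vector* $s\in\{-1,0,1\}^n$ predicts which variables are negative, zero and positive. Its subspace minimizer and the corresponding gradient are

$$x(s)=\arg\min\{f(x)+\mu s^Tx:\ x_i=0\text{ if }s_i=0\},\qquad w(s)=\nabla f(x(s)). \tag{2.1}$$

We assume that (2.1) is solved exactly. For quadratic $f$ it is one linear system. An index $i$ is *violated* in the following cases, and to *correct* it is to make the indicated change:

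$$\begin{array}{ll}
s_i\ne0\ \text{ and }\ s_ix_i(s)<0: & s_i\leftarrow0,\\
s_i=0\ \text{ and }\ w_i(s)<-\mu: & s_i\leftarrow1,\\
s_i=0\ \text{ and }\ w_i(s)>\mu: & s_i\leftarrow-1.
\end{array} \tag{2.2}$$

If no index is violated, then $x(s)$ is the solution $x^*$ of (1.1), and we call $s$ optimal. Apart from its treatment of ties, the BAS method corrects all violated indices at once.

A sign-based method knows $n$ and $\kappa$. It chooses sign vectors, and for each one it learns only the violated indices and their corrections. Each solution of (2.1) after the first counts as an *iteration*.

Dividing $\phi$ by a constant changes none of this information. We may therefore assume that $m=\kappa^{-1/2}$ and $L=\kappa^{1/2}$. Consider two points of the form $z=(x,\nabla f(x))$, and let $\Delta=(\Delta x,\Delta w)$ be their difference. A standard inequality [17, Theorem 2.1.12] then reads

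$$\sum_{i=1}^n\Delta x_i\,\Delta w_i\ \ge\ \gamma\|\Delta\|^2,\qquad \gamma=\frac1{\kappa^{1/2}+\kappa^{-1/2}}. \tag{2.3}$$

We also use the Kantorovich constant

$$K=\frac1{4\gamma^2}=\frac{(1+\kappa)^2}{4\kappa},\qquad 1\le K\le\kappa .$$

It is convenient to regard $z_i=(x_i,w_i)$ as a point in the plane. Define

$$C_1=\{(x,-\mu):x\ge0\},\quad C_0=\{(0,w):|w|\le\mu\},\quad C_{-1}=\{(x,\mu):x\le0\}.$$

Let $C$ be the union of these three pieces, and let $\mathcal L_\sigma$ be the line that contains $C_\sigma$. Then $\mathcal L_\sigma\cap C=C_\sigma$, and

$$(x-x')(w-w')\le0\qquad\text{for all }(x,w),(x',w')\in C. \tag{2.4}$$

The point $z(s)=(x(s),w(s))$ satisfies $z_i(s)\in\mathcal L_{s_i}$, and $i$ is violated exactly when $z_i(s)\notin C$.

**Frozen Indices.** Given $s$ and a set $S\subseteq[n]$, we *freeze* the predictions outside $S$ and consider

$$\min\Big\{f(x)+\mu\|x_S\|_1+\mu\sum_{i\notin S}s_ix_i:\ x_i=0\text{ if }i\notin S\text{ and }s_i=0\Big\}. \tag{2.5}$$

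Subproblems of this mixed kind also occur in [5]. Let $z^S=(x^S,w^S)$ consist of the solution of (2.5) and its gradient. It is the unique point of the form $(x,\nabla f(x))$ with

$$z^S_i\in C\quad(i\in S),\qquad z^S_i\in\mathcal L_{s_i}\quad(i\notin S). \tag{2.6}$$

In particular $z^\emptyset=z(s)$ and $x^{[n]}=x^*$. Changing the entries of $s$ inside $S$ does not change $z^S$. We measure the error in those entries by

$$e_i=\operatorname{dist}(z^S_i,C_{s_i}),\qquad d_S(s)=\Big(\sum_{i\in S}e_i^2\Big)^{1/2}, \tag{2.7}$$

and write $d=d_{[n]}$. By the uniqueness in (2.6), $d_S(s)=0$ if and only if no index of $S$ is violated. The algorithms never evaluate $d_S$.

The first lemma bounds the effect of freezing more indices.

**Lemma 2.1** *Let $T\subseteq S$ and $R=S\setminus T$, and let $e$ be given by (2.7) for $S$ and $s$. If $s'$ agrees with $s$ outside $T$, then*

$$d_T(s)\le d_S(s)+\sqrt K\,\|e_R\|,\qquad d_S(s')\le d_T(s')+\sqrt K\,\|e_R\|. \tag{2.8}$$

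*Moreover,*

$$\|z(s)-z^S\|\le d_S(s)/\gamma. \tag{2.9}$$

**Proof.** Apply (2.3) to $\Delta=z^T-z^S$. The terms with $i\notin S$ vanish, since both points lie on the same horizontal or vertical line. The terms with $i\in T$ are nonpositive by (2.4).

For $i\in R$, let $a_i$ and $b_i$ be the absolute values of the components of $\Delta_i$ normal and parallel to $\mathcal L_{s_i}$. Since $z^T_i\in\mathcal L_{s_i}$, we have $a_i\le e_i$. Therefore

$$\gamma\|\Delta\|^2\le\sum_{i\in R}a_ib_i\le\sum_{i\in R}\Big(\gamma b_i^2+\frac{a_i^2}{4\gamma}\Big). \tag{2.10}$$

Dividing by $\gamma$ and subtracting $\sum_{i\in R}(a_i^2+b_i^2)$ gives

$$\sum_{i\in T}|\Delta_i|^2\le(K-1)\|e_R\|^2.$$

Thus the vector $v$ with entries $|\Delta_i|$ on $T$ and $e_i$ on $R$ has norm at most $\sqrt K\|e_R\|$. For $i\in T$, the distances from $z_i^S$ and $z_i^T$ to any piece differ by at most $v_i$. For $i\in R$, we have $\operatorname{dist}(z_i^S,C_{s_i'})=v_i$. Both inequalities in (2.8) now follow from the triangle inequality.

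For $T=\emptyset$, the first inequality in (2.10) gives $\gamma\|\Delta\|^2\le d_S(s)\|\Delta\|$, which proves (2.9). □

A correction need not move a prediction in the right direction. For $i\in S$, define

$$\nu_i=\min\{|s_i-\sigma|:\ z_i^S\in C_\sigma\}\in\{0,1,2\}.$$

We call $i$ *productive* (for $S$) if it is violated and its correction decreases $\nu_i$.

**Lemma 2.2** *Let $\Delta=z(s)-z^S$ and $i\in S$.*

*(a) If $i$ is violated, the value of $e_i$ after its correction is at most $\max\{e_i,|\Delta_i|\}$.*

*(b) If $i$ is not productive, then $\Delta x_i\Delta w_i\le0$ and $e_i\le|\Delta_i|$.*

**Proof.** If $i$ is not violated, then $z_i(s)\in C_{s_i}$, and (b) follows from (2.4) and (2.7). For a violated index, write $z_i(s)=(x,w)$ and $z^S_i=(\bar x,\bar w)$. By symmetry there are two cases.

*Case 1: $s_i=1$ and $x<0$.* The new error is $|\bar x|$. It is at most $|\bar x-x|$ if $\bar x\ge0$, and at most $e_i$ otherwise. If $i$ is not productive, then $z_i^S\in C_1$, so $e_i=0$ and $\Delta w_i=0$.

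*Case 2: $s_i=0$ and $w<-\mu$.* The new error is at most $|z_i^S-(0,-\mu)|$. This is at most $|\Delta_i|$, because $w<-\mu\le\bar w$. Also $e_i=|\bar x|\le|\Delta_i|$. If $i$ is not productive, then $\bar x\le0$, so $\Delta x_i\ge0>\Delta w_i$. □

The *least-index rule on $S$* corrects the smallest violated index of $S$ until none remains. Murty's argument [16] carries over to three signs as follows.

**Lemma 2.3** *The least-index rule on $S$ stops after at most $3^{|S|}-1$ iterations.*

**Proof.** The claim is trivial for $S=\emptyset$. Otherwise let $j=\max S$. This index is corrected only when it is the sole violated index of $S$. At such a time $\Delta=z(s)-z^S\ne0$, and all terms of (2.3) with $i\ne j$ are nonpositive. Hence $\Delta x_j\Delta w_j>0$, and $j$ is productive by Lemma 2.2(b).

It follows that $j$ is corrected at most twice. The other iterations form at most three runs of the rule on $S\setminus\{j\}$. By induction, the total is at most $3(3^{|S|-1}-1)+2$. □

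## 3 The Nested Active-Set Method

By Lemma 2.1, freezing a random fraction of the indices does little harm if that fraction is small compared with $1/K$. The new method compensates for the harm by doing this twice, and treats the two smaller problems in the same way. The pattern of shrinking slightly and repeating twice is that of the minimum cut algorithm of Karger and Stein [12]. It is also related to the random-facet rule [11, 15], which fixes one index at a time and solves each subproblem exactly. Here a constant fraction is fixed, and the subproblems are solved only to constant relative accuracy.

We set

$$\delta=\frac1{25K}.$$

The method has two further ingredients: a depth $H$, and an *inner procedure* that, given $S$, corrects indices of $S$ only.

---

**Algorithm 3.1: Nested Active-Set Method for Problem (1.1)**

Choose any sign vector $s$.

**while** some index is violated: call Cycle$([n],H)$.

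**Procedure** Cycle$(S,h)$:

1. **If** $h=0$, apply the inner procedure to $S$ and return.
2. **Repeat twice:**

   2a) Form $T$ by deleting each index of $S$ independently with probability $\delta$.

   2b) Call Cycle$(T,h-1)$.

---

All calls act on the same vector $s$, and every change to it is one of the corrections (2.2). The random sets do not depend on the problem data. We refer to a call of Cycle$([n],H)$ as a *cycle*.

In Section 4 the inner procedure will be reliable only on certain subproblems. We therefore call a pair $(S,s)$ *regular* if the inner procedure, started from it, returns an $s'$ with

$$\|d_S(s')\|_{L^2}\le\tfrac14d_S(s).$$

For the least-index rule, every pair is regular. The next result shows that the factor $1/4$ survives any number of levels.

**Theorem 3.1** *Let Cycle$(S,h)$ start from $s$ and return $s'$. Let $\mathcal G$ be the event that all of its calls to the inner procedure start from regular pairs. Then*

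$$\|d_S(s')\,\mathbf 1_{\mathcal G}\|_{L^2}\le\tfrac14\,d_S(s). \tag{3.1}$$

**Proof.** For $h=0$ this is the definition of regularity. Let $h\ge1$, and consider the first pass through Step 2. Denote its result by $s^1$, and let $\mathcal G_1$ be the event that its inner calls start from regular pairs.

Each index of $S$ belongs to $R=S\setminus T$ with probability $\delta$. Hence $Y=\sqrt K\|e_R\|$ satisfies

$$\|Y\|_{L^2}=\sqrt{K\delta}\;d_S(s)=\tfrac15d_S(s).$$

We apply the induction hypothesis conditionally on $T$, and use both inequalities in (2.8):

$$\begin{aligned}
\|d_S(s^1)\mathbf 1_{\mathcal G_1}\|_{L^2}
&\le\|d_T(s^1)\mathbf 1_{\mathcal G_1}\|_{L^2}+\|Y\|_{L^2}\\
&\le\tfrac14\|d_T(s)\|_{L^2}+\|Y\|_{L^2}\\
&\le\Big(\tfrac14\cdot\tfrac65+\tfrac15\Big)d_S(s)=\tfrac12d_S(s).
\end{aligned}$$

The second pass uses fresh randomness. Conditionally on the first pass, it satisfies the same estimate with $s^1$ in place of $s$. The two factors $1/2$ give (3.1). □

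To pass from a linear rate to exact termination, we show that $d$ can occupy only $O(n)$ orders of magnitude, however far apart they lie. Counting arguments of this kind for subset sums are familiar from the discrete Newton method [18].

**Lemma 3.2** *Run Algorithm 3.1 from any $s$. Stop when $s$ is optimal, or at the end of the first cycle in which $\mathcal G$ fails. The expected number of cycles is at most $16n/3$.*

**Proof.** At most $2n$ of the numbers $\operatorname{dist}(z_i^{[n]},C_\sigma)^2$ are positive. List them as $a_1\le a_2\le\cdots$, and let $b_j=a_1+\dots+a_j$, with $b_0=0$.

Every positive value $v$ of $d^2$ is the sum of some of these numbers. Let $j$ be the least index with $v\le b_j$. Then $v>b_{j-1}$, so the sum includes a term with index at least $j$, and $v\ge a_j$. Thus $b_j/2<v\le b_j$. Consequently the *level* $\lfloor\log_2d(s)^2\rfloor$ takes at most $4n$ values.

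Number these values in increasing order, starting from 1. Let $r(s)$ be the number of the level of $s$, and set $r(s)=0$ if $s$ is optimal. Suppose that a cycle leads from a nonoptimal $s$ to $s'$. For an integer $j\ge0$, the inequality $r(s')\ge r(s)+j$ implies $d(s')^2>2^{j-1}d(s)^2$. By (3.1) and Markov's inequality, this occurs together with $\mathcal G$ with probability at most $2^{-j}/8$. Hence

$$\mathbb E\,[r(s')\mathbf 1_{\mathcal G}]\le r(s)-1+\sum_{j\ge0}\frac{2^{-j}}8=r(s)-\frac34.$$

Replace $r$ by zero when $\mathcal G$ fails. The resulting nonnegative process starts at no more than $4n$, and it decreases by at least $3/4$ in conditional expectation in every cycle until we stop. The bound follows. □

**Theorem 3.3** *Suppose that $f$ is $m$-strongly convex with an $L$-Lipschitz gradient, and that $L/m\le\kappa$. Let Algorithm 3.1 use $H=\lceil\delta^{-1}\ln n\rceil$, with the least-index rule as its inner procedure. From any initial sign vector, it finds the exact solution of (1.1) in an expected number of iterations that is at most*

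$$70\,n^{18K+1}=n^{O(\kappa)}.$$

**Proof.** A cycle makes $2^H\le2n^{25K\ln2}\le2n^{18K}$ calls to the inner procedure. The set $S$ of any one of them contains each index independently with probability $p=(1-\delta)^H\le1/n$. By Lemma 2.3, the expected cost of that call is at most

$$\mathbb E\,3^{|S|}-1=(1+2p)^n-1\le\exp(2)-1.$$

Thus a cycle takes at most $13n^{18K}$ iterations in expectation, conditionally on all earlier cycles. All pairs are regular, so Lemma 3.2 bounds the expected number of cycles by $16n/3$. □

Outside the subspace problems, the work is $O(n)$ per call and per iteration. It is therefore also $n^{O(\kappa)}$ in expectation.

### 3.1 A Deterministic Variant

Randomness serves only to make $\|e_R\|$ small on average. We can instead try every member of a partition of $S$. Signs do not tell us which trial was best, but a componentwise median is nearly as good as the average trial. Let $g=\lceil81K\rceil$.

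---

**Algorithm 3.2: A Deterministic Variant of Algorithm 3.1**

Choose any sign vector $s$.

**while** some index is violated: set $s\leftarrow$ Vote$([n],s)$.

**Procedure** Vote$(S,s)$:

1. **If** $|S|\le g$, return the result of the least-index rule on $S$.
2. Partition $S$ into $R_1,\dots,R_g$, each of size at least $\lfloor|S|/g\rfloor$.
3. **Repeat twice:**

   3a) Compute $s^j=$ Vote$(S\setminus R_j,s)$ for $j=1,\dots,g$, all from the same $s$.

   3b) Replace $s$ by the componentwise lower median of $s^1,\dots,s^g$.
4. Return $s$.

---

**Theorem 3.4** *Let $f$ be as in Theorem 3.3 and let $n\ge2$. Algorithm 3.2 finds the exact solution of (1.1) in $n^{O(\kappa\log2\kappa)}$ iterations.*

**Proof.** We show by induction on $|S|$ that Vote multiplies $d_S$ by at most $1/8$. This is clear in Step 1. In Step 3a, the induction hypothesis and (2.8) give

$$d_S(s^j)\le\tfrac18d_S(s)+\tfrac98\sqrt K\,\|e_{R_j}\|.$$

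Since $\sum_j\|e_{R_j}\|^2=d_S(s)^2$ and $K/g\le1/81$, we obtain

$$\Big(\frac1g\sum_{j=1}^gd_S(s^j)^2\Big)^{1/2}\le\tfrac14d_S(s). \tag{3.2}$$

Fix $i\in S$ and let $\psi(\sigma)=\operatorname{dist}(z_i^S,C_\sigma)$. We have $\psi(0)=|x_i^S|\le\max\{\psi(-1),\psi(1)\}$. So for each $\sigma$, the inequality $\psi(\sigma')\ge\psi(\sigma)$ holds either for all $\sigma'\ge\sigma$ or for all $\sigma'\le\sigma$. If $\sigma$ is the median of the entries $s_i^j$, at least half of them therefore satisfy $\psi(s_i^j)\ge\psi(\sigma)$, and

$$\psi(\sigma)^2\le\frac2g\sum_j\psi(s_i^j)^2.$$

Summing over $i$ and using (3.2), we see that one pass multiplies $d_S$ by at most $\sqrt2/4$. Two passes give $1/8$.

Each call of Vote$([n],s)$ thus reaches the solution or lowers the level defined in Lemma 3.2. There are at most $4n$ such calls. The recursion has branching number $2g$, and $|S\setminus R_j|\le(1-1/(2g))|S|$, so its depth is at most $2g\ln n+1$. Step 1 solves at most $3^g$ subspace problems. The total is $n^{O(g\log g)}$. □

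## 4 A Block Algorithm for Quadratic Problems

In this section

$$f(x)=\tfrac12x^TQx+q^Tx,\qquad \kappa^{-1/2}I\preceq Q\preceq\kappa^{1/2}I. \tag{4.1}$$

We show that the recursion can then stop much earlier, while $S$ still has an expected $n^{1-o(1)}$ elements. By that depth, the indices of $S$ have separated into small groups that barely interact. Block steps treat all of these groups at once, without having to identify them.

Let $M$ be a positive definite matrix indexed by $S$. For $T\subseteq S$ and $Z\subseteq S\setminus T$, define a symmetric matrix $M'$ by

$$y^TM'y=\min\{x^TMx:\ x_T=y,\ x_Z=0\}. \tag{4.2}$$

We call $M'$ a *reduction of $M$ to $T$*. It follows directly from (4.2) that, for fixed $T$ and $Z$, reduction preserves the order $\preceq$, commutes with positive scalar multiples, and preserves block diagonal structure. It can also be carried out in several stages. The extreme choices of $Z$ give

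$$\big((M^{-1})_{TT}\big)^{-1}\preceq M'\preceq M_{TT}. \tag{4.3}$$

The *reduced Hessian* $M(S,s)$ is the reduction of $Q$ to $S$ with $Z=\{i\notin S:s_i=0\}$. Its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The difference $\Delta=z(s)-z^S$ satisfies $\Delta w=Q\Delta x$ and $\Delta x_Z=0$, and $\Delta w_i=0$ for the other frozen indices. Thus $\Delta x$ attains the minimum that defines $M(S,s)$ at $y=\Delta x_S$, and

$$\Delta w_S=M(S,s)\,\Delta x_S. \tag{4.4}$$

We say that $M$ is *$(k,u)$-split* if

$$D\preceq M\preceq(1+u)D$$

for a positive definite $D$ that is block diagonal with respect to a partition of the indices into sets of size at most $k$. The empty matrix is regarded as split. Note that $Q$ is $(k,\kappa-1)$-split for every $k\ge1$.

---

**Algorithm 4.1: Block Inner Procedure on $S$, with Parameter $k$**

**Repeat** $t_{\max}=k^{6k}$ times:

1. Select each index of $S$ independently with probability $1/k$.
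2. Correct all selected indices that are violated, and solve (2.1).

---

**Lemma 4.1** *Let $k\ge256\kappa$ be an integer. If $M(S,s)$ is $(k,k^{-8k})$-split, then $(S,s)$ is regular for Algorithm 4.1.*

**Proof.** Write $M=M(S,s)$ and $u=k^{-8k}$. Neither $M$ nor $z^S$ changes during the procedure. Let $\hat M$ be the block diagonal part of $M$ for the partition belonging to $D$. The matrix $M-D$ and its block diagonal part both lie between $0$ and $u\sqrt\kappa I$. Their difference is $M-\hat M$, so $\|M-\hat M\|\le u\sqrt\kappa$.

Let $s^t$ be the sign vector after $t$ steps. Let $e^t$ be its error vector, $d_t=d_S(s^t)$, and $\Delta^t=z(s^t)-z^S$. By (4.4) and (2.9),

$$\Delta w^t_S=\hat M\Delta x^t_S+\xi^t,\qquad\|\xi^t\|\le2\kappa u\,d_t\le ku\,d_t. \tag{4.5}$$

*Step 1: estimates for one block.* Fix a block $B$ and a time $t$, which we omit from the notation. Let $\rho=\|\Delta_B\|$ and $\beta=8/\gamma$. Then $2\le\beta\le\sqrt k$.

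Suppose that $\rho>\beta\|\xi_B\|$. The vector $(\Delta x_B,M_{BB}\Delta x_B)$ then has norm at least $\rho/2$. Applying (2.3) to the quadratic with Hessian $M_{BB}$, we get

$$\sum_{i\in B}\Delta x_i\Delta w_i\ge\frac{\gamma\rho^2}4-\rho\|\xi_B\|>\frac{\rho^2}\beta.$$

By Lemma 2.2(b), $B$ contains a productive index. As in (2.10), the left side is at most $\rho\|e_B\|$, so also $\rho<\beta\|e_B\|$. We conclude that in all cases

$$\|\Delta_B\|\le\sqrt k\,\max\{\|e_B\|,\|\xi_B\|\}. \tag{4.6}$$

Using Lemma 2.2(b) once more, we also have

$$\|e_B\|\le\|\Delta_B\|\le\sqrt k\,\|\xi_B\|\qquad\text{if $B$ has no productive index.} \tag{4.7}$$

*Step 2: the error of a block has bounded growth.* Let $\bar\xi_B=\max_{t<t_{\max}}\|\xi^t_B\|$. Fix $t_0$, and for $t\ge t_0$ set

$$U_t=\max\Big\{\bar\xi_B,\ \max_{t_0\le r\le t}\|e^r_B\|_\infty\Big\}.$$

Lemma 2.2(a) and (4.6) give $U_{t+1}\le kU_t$. Whenever $U_t$ increases, its new value is one of the at most $2k$ positive numbers $\operatorname{dist}(z_i^S,C_\sigma)$ with $i\in B$. It therefore increases at most $2k$ times, and

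$$\|e^t_B\|\le k^{2k+1/2}\max\{\bar\xi_B,\|e_B^{t_0}\|\}\qquad(t_0\le t\le t_{\max}). \tag{4.8}$$

Put $\Gamma=k^{2k+1}$. Say that $B$ *settles* if it has no productive index at some time $t_0<t_{\max}$. By (4.7) and (4.8),

$$\|e_B^t\|\le\Gamma(\bar\xi_B+\|e_B^0\|)\ \text{ for all }t,\qquad
\|e_B^{t_{\max}}\|\le\Gamma\bar\xi_B\ \text{ if $B$ settles}. \tag{4.9}$$

*Step 3: a block is very likely to settle.* If $B$ has a productive index, then with probability at least $k^{-1}(1-1/k)^{k-1}\ge k^{-2}$ that index is the only one selected from $B$. In this event $\sum_{i\in B}\nu_i$ decreases. This sum is at most $2k$, and no index is productive when it is zero.

So, conditionally on the past, any $2k+1$ consecutive times include one without a productive index with probability at least $k^{-4k}$. There are at least $k^{5k}$ disjoint windows of this length before $t_{\max}$. Hence

$$\Pr(B\text{ does not settle})\le\exp(-k^k)\le(8\Gamma)^{-2}. \tag{4.10}$$

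*Step 4: summation over the blocks.* Let $\bar\xi$ be the vector with entries $\bar\xi_B$. By (4.5) and (4.9),

$$\|\bar\xi\|\le\Big(\sum_{t<t_{\max}}\|\xi^t\|^2\Big)^{1/2}\le k^{3k}\,ku\,\Gamma\,(\|\bar\xi\|+d_0)=k^{2-3k}(\|\bar\xi\|+d_0).$$

Thus $\Gamma\|\bar\xi\|\le2k^{3-k}d_0\le d_0/8$. From (4.9) we now obtain

$$d_{t_{\max}}\le\frac{d_0}8+\Gamma\Big(\sum_{B\text{ not settled}}\|e_B^0\|^2\Big)^{1/2}.$$

By (4.10), the last term has $L^2$ norm at most $d_0/8$. □

It remains to show that the reduced Hessians become split. The difficulty is that the frozen signs depend on the random sets, through the corrections already made. The next lemma avoids this dependence by treating all reductions simultaneously. Its proof is given in the Appendix.

**Lemma 4.2** *Let $n\ge5$, and let $k\ge256$ be an integer with $k^2\ge\ln n$. Let $M$ be a $(k,u)$-split matrix of order at most $n$, where $1+u\le k$. Let $T$ contain each index independently with probability $p\le k^{-90k}$. With probability at least $1-n^{-10}$, every reduction of $M$ to $T$ is $(k,u')$-split, where*

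$$u'=\frac{u^2}{4(1+u)}+k^{-9k}. \tag{4.11}$$

We choose the parameters

$$k=\lceil\sqrt{\ln n}\,\rceil,\qquad h=\lceil90\,\delta^{-1}k\ln k\rceil,\qquad J=3\lceil\log_2k\rceil,\qquad H=Jh. \tag{4.12}$$

**Theorem 4.3** *There is an absolute constant $c$, and for each $\kappa$ a number $n_0(\kappa)$, with the following property. Let $f$ be a positive definite quadratic with condition number at most $\kappa$, and let $n\ge n_0(\kappa)$. Run Algorithm 3.1 with the parameters (4.12), using Algorithm 4.1 as its inner procedure. Then a cycle takes at most*

$$\exp\big(c\,\kappa\sqrt{\ln n}\,(\ln\ln n)^2\big) \tag{4.13}$$

*iterations. From any initial sign vector, the exact solution is found in at most $11n$ cycles in expectation. For fixed $\kappa$, the expected number of iterations is therefore at most $n^{1+o(1)}$.*

**Proof.** A cycle takes at most $2^Hk^{6k}$ iterations, which gives (4.13). Choose $n_0(\kappa)$ so that $k\ge256\kappa$ and $2^{H+1}\le n$ for all $n\ge n_0(\kappa)$.

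Let $u_0=\kappa-1$, and define $u_{j+1}$ from $u_j$ by (4.11). Write $\epsilon=k^{-9k}$. Since $u_{j+1}\le u_j/4+\epsilon$, we have $u_j\le4^{-j}\kappa+2\epsilon$. In particular $1+u_j\le k$ for all $j$, and $u_j\le\frac12+2\epsilon$ after $\lceil\log_2k\rceil$ steps.

From then on the decrease is quadratic: if $u_j\le v+2\epsilon$, then $u_{j+1}\le v^2+2\epsilon$. After $2\lceil\log_2k\rceil$ further steps,

$$u_J\le2^{-k^2}+2\epsilon\le k^{-8k}. \tag{4.14}$$

Now fix a position at depth $(j+1)h$ in the tree of calls, and consider its ancestor at depth $jh$. Condition on everything that happens before the ancestor begins, and let $(S,s)$ be the pair from which it starts. The set $T$ of the descendant contains each index of $S$ independently with probability $(1-\delta)^h\le k^{-90k}$.

The signs outside $S$ stay fixed during the ancestor's call. Hence the reduced Hessian of the descendant is a reduction of $M(S,s)$ to $T$, whatever has happened to the signs in $S\setminus T$. If $M(S,s)$ is $(k,u_j)$-split, Lemma 4.2 shows that this reduction is $(k,u_{j+1})$-split, except with probability $n^{-10}$.

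The tree has at most $2^{H+1}\le n$ positions. A union bound, (4.14) and Lemma 4.1 therefore give

$$\Pr(\mathcal G)\ge1-n^{-9} \tag{4.15}$$

for every cycle, conditionally on the earlier ones.

Divide the run into periods, each ending at the solution or with a cycle in which $\mathcal G$ fails. By Lemma 3.2, a period has at most $16n/3$ cycles in expectation, from any starting vector. By (4.15), it ends in a failure with probability at most $(16n/3)n^{-9}\le1/2$. The expected number of cycles is thus at most $32n/3$. □

An approximate solution is reached much sooner. If we start from $s=0$, then $d(s)=\|x^*\|$. By (2.9), (3.1), (4.15) and Markov's inequality, the iterate after $t$ cycles satisfies

$$\|x(s)-x^*\|\le2\sqrt K\,2^{-t}\,\|x^*\|$$

with probability at least $1-4^{-t}-tn^{-9}$. For fixed $\kappa$, each of these cycles costs only $n^{o(1)}$ iterations.

## 5 A Lower Bound

The factor $n$ in Theorem 4.3 cannot be removed, even if a method may jump to arbitrary sign vectors and perform unlimited computation. A linear lower bound for the larger class of P-matroid orientations appears in [2]. The example below has a condition number as close to 1 as we wish, and it applies to randomized methods.

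**Theorem 5.1** *Let $\kappa>1$. Consider a sign-based method, possibly randomized, that always returns an optimal sign vector. For every $n$, there is a quadratic problem (1.1) with condition number at most $\kappa$ on which the method solves at least $n/2$ subspace problems in expectation.*

**Proof.** Let $\mu=1$ and $Q=I+\alpha\mathbf 1\mathbf 1^T$, where $\alpha=(\kappa-1)/n$ and $\mathbf 1$ is the vector of ones. Draw $b$ uniformly from $\{0,1\}^n$. For a small $\epsilon>0$, set

$$x_i^*=b_i\epsilon^i,\qquad w_i^*=-1+(1-b_i)\epsilon^i,\qquad q=w^*-Qx^*.$$

The only optimal sign vector is $b$.

Given $s$, let $c_i=-x_i^*$ if $s_i=0$, and $c_i=-s_i-w_i^*$ otherwise. Let $n_s$ be the number of nonzero entries of $s$, and put

$$\theta=\frac{\alpha\sum_ic_i}{1+\alpha n_s},\qquad y_i=(2b_i-1)\epsilon^i-\theta.$$

Solving (2.1) gives $w(s)-w^*=x(s)-x^*+\theta\mathbf 1$, and

$$x_i(s)=y_i\ \ (s_i=1),\qquad w_i(s)=-1-y_i\ \ (s_i=0),\qquad x_i(s)=2+y_i\ \ (s_i=-1).$$

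The answer to the query $s$ is therefore determined by the positions of the $y_i$ relative to $0$ and $-2$. There are finitely many pairs $(s,b)$, so we can choose one $\epsilon$ small enough for all of the following statements.

*Case 1: $s$ has $\ell\ge1$ entries equal to $-1$.* As $\epsilon\to0$, we have $\theta\to2\alpha\ell/(1+\alpha n_s)\in(0,2)$. Hence all $y_i$ lie in $(-2,0)$, and the answer does not depend on $b$.

*Case 2: $s\in\{0,1\}^n$ and $s\ne b$.* Here $c_i=-\epsilon^i$ where $s_i\ne b_i$, and $c_i=0$ elsewhere. If $j$ is the first index of disagreement, then

$$\theta=-\frac{\alpha}{1+\alpha n_s}\,\epsilon^j(1+O(\epsilon)).$$

All $y_i$ exceed $-2$. For $i>j$ we have $y_i>0$, and for $i<j$ the sign of $y_i$ is $2s_i-1$. If $s_j=0$, then $y_j>0$. If $s_j=1$, then $n_s\ge1$ and $|\theta|<\epsilon^j$, so $y_j<0$. Thus the answer depends only on $s$ and $j$.

We may strengthen the method by telling it $j$ in Case 2. At any time it then knows an initial segment of $b$, and the remaining entries are uniformly distributed. A query lengthens this segment by at most $1+\frac12+\frac14+\dots=2$ entries in conditional expectation.

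A method that never errs must continue until the segment has length $n$. It therefore makes at least $n/2$ queries in expectation over $b$ and its own random choices. The same bound holds for some fixed $b$. □

## 6 Final Remarks

Cycling in the BAS method [1, 4] can be prevented, with polynomial complexity at every fixed condition number, by restricting its corrections to suitable random index sets. No line search, objective value or first-order step is needed. For quadratic problems with fixed $\kappa>1$, Theorems 4.3 and 5.1 show that the worst-case expected complexity of the best sign-based method is $n^{1+o(1)}$.

The bound $\kappa$ need not be known in advance. One can run copies of the method for the guesses $j=1,2,\dots$, giving copy $j$ a share $2^{-j}$ of the work, and stop when one of them has no violated index. This costs a factor that depends only on $\kappa$.

We do not claim that these algorithms are practical as stated, and we have not tested them numerically. The exponent in Theorem 3.3 is large, and the threshold $n_0(\kappa)$ in Theorem 4.3 is enormous. Methods that use numerical values have a far better dependence on $\kappa$. Our results leave open whether a sign-based method can run in time polynomial in $n$ and $\kappa$ jointly, and whether the cost (4.13) of a cycle can be made independent of $n$.

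## 7 Appendix: Proof of Lemma 4.2

The proof combines the matrix Kantorovich inequality with a random paving estimate in the manner of Bourgain and Tzafriri [3] and Tropp [21]. We use the following consequence of the matrix Chernoff inequality [22, Theorem 1.1]. If $Z_j$ are independent positive semidefinite random matrices of order $r$ with $\|Z_j\|\le R$, then

$$\Pr\Big(\Big\|\sum_jZ_j\Big\|\ge t\Big)\le r\,2^{-t/R}\qquad\text{whenever }\ t\ge6\,\Big\|\sum_j\mathbb EZ_j\Big\|. \tag{7.1}$$

Let $\lambda=1+u\le k$ and $\zeta=k^{-10k}$, so that $p\le\zeta^9$. Let $D\preceq M\preceq\lambda D$ be the given splitting, and set $X=D^{-1/2}MD^{-1/2}$. We write $W$ for either of the matrices $X$ and $\lambda X^{-1}$. Both satisfy $I\preceq W\preceq\lambda I$.

Denote the blocks of $D$ by $a,b,\dots$. Join two distinct blocks if $\|W_{ab}\|_F>\zeta$ for one of the two choices of $W$. Since

$$\sum_b\|W_{ab}\|_F^2\le k\lambda^2\le k^3, \tag{7.2}$$

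a block is joined to at most $2k^3\zeta^{-2}$ others.

Call a block *live* if it meets $T$. Blocks are live independently, each with probability at most $kp\le\zeta^8$. Let $U$ be the union of the live blocks. We refer to the connected components of the graph on the live blocks as *clusters*.

*Step 1: clusters contain few elements of $T$.* Call two indices adjacent if their blocks are equal or joined. This graph has maximum degree at most $\zeta^{-3}$. If a cluster contains more than $k$ elements of $T$, then $T$ contains a connected set of $k+1$ indices.

Each such set is covered by a walk of length $2k$ around a spanning tree, so there are at most $n\zeta^{-6k}$ of them. The probability that $T$ contains one is at most

$$n\zeta^{-6k}p^{k+1}\le n\,k^{-30k^2}\le n^{-29}. \tag{7.3}$$

*Step 2: different clusters interact weakly.* Obtain $Y$ from $W$ by setting to zero the diagonal blocks and the blocks of joined pairs. Each block row of the symmetric matrix $W-Y$ has at most $1+2k^3\zeta^{-2}$ nonzero blocks, each of norm at most $k$. Hence

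$$\|Y\|\le k(2+2k^3\zeta^{-2})\le\zeta^{-3}.$$

Fix a division of the blocks into two classes. Let $U_1$ and $U_2$ be the unions of the live blocks in each class. These sets are independent. Put $\ell=20k^2$.

For each block $a$, the quantity $\|Y_{aU_2}\|_F^2$ is a sum of independent terms bounded by $\zeta^2$. By (7.2), its mean is at most $\zeta^8k^3\le\zeta^2$. The scalar case of (7.1) and a union bound show that, except with probability $n2^{-\ell}$,

$$\|Y_{aU_2}\|^2\le\ell\zeta^2\qquad\text{for all }a.$$

Condition on such a set $U_2$. The matrix $Y_{U_1U_2}^TY_{U_1U_2}$ is the sum of $Y_{aU_2}^TY_{aU_2}$ over the live blocks $a$ of the first class. Its mean has norm at most $\zeta^8\|Y\|^2\le\zeta^2$. We apply (7.1) with $R=\ell\zeta^2$ and $t=\ell^2\zeta^2$, and obtain altogether

$$\Pr\big(\|Y_{U_1U_2}\|>\ell\zeta\big)\le2n2^{-\ell}\le2\exp(-12k^2). \tag{7.4}$$

Let $\eta$ be the fraction of all divisions for which $\|Y_{U_1U_2}\|>\ell\zeta$. Since $k\ge256$, we have $\zeta^{-4}\le\exp(k^2)$. By (7.4) and Markov's inequality, $\eta\le\zeta^4$ except with probability $2n^{-11}$.

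The diagonal blocks of $Y$ vanish. Therefore $Y_{UU}$ is four times the average, over all divisions, of the matrices $Y_{U_1U_2}$ padded with zeros. When $\eta\le\zeta^4$, this gives

$$\|Y_{UU}\|\le4\ell\zeta+4\eta\|Y\|\le100k^2\zeta. \tag{7.5}$$

With probability at least $1-n^{-29}-4n^{-11}\ge1-n^{-10}$, no cluster has more than $k$ elements of $T$, and (7.5) holds for both choices of $W$. We assume this from now on.

*Step 3: the splitting improves.* Let $G$ and $F$ be the block diagonal parts of $X_{UU}$ and $(X^{-1})_{UU}$ with respect to the clusters. The matrices $W$ and $Y$ agree between different clusters. By (7.5), $W_{UU}$ therefore differs from its cluster diagonal part by at most $\omega=200k^2\zeta$ in norm. Since $G\succeq I$ and $\lambda F\succeq I$, it follows that

$$X_{UU}\preceq(1+\omega)G,\qquad(X^{-1})_{UU}\preceq(1+\omega)F. \tag{7.6}$$

The eigenvalues of $X$ lie in $[1,\lambda]$, so $X+\lambda X^{-1}\preceq(1+\lambda)I$. Restricting this inequality to each cluster yields

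$$G\preceq(1+\lambda)I-\lambda F\preceq K_\lambda F^{-1},\qquad K_\lambda=\frac{(1+\lambda)^2}{4\lambda}. \tag{7.7}$$

The second inequality holds because $(1+\lambda)t-\lambda t^2\le K_\lambda$ for all real $t$.

Define $D'=(1+\omega)^{-1}D_{UU}^{1/2}F^{-1}D_{UU}^{1/2}$. This matrix is block diagonal with respect to the clusters. Since $U$ is a union of blocks of $D$, relations (4.3), (7.6) and (7.7) show that every reduction $M'$ of $M$ to $U$ satisfies

$$D'\preceq\big((M^{-1})_{UU}\big)^{-1}\preceq M'\preceq M_{UU}\preceq(1+\omega)^2K_\lambda D'.$$

Every reduction of $M$ to $T$ is a reduction of such an $M'$. Applying the same reduction to $D'$ preserves the comparison with $M'$, and leaves blocks of order at most $k$. Finally,

$$(1+\omega)^2K_\lambda-1\le K_\lambda-1+3\omega k\le\frac{u^2}{4(1+u)}+k^{-9k},$$

which is (4.11). □
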